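\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{{\cal I}}
\newcommand{\eps}{\epsilon}
\newcommand{\sat}{\models}
\renewcommand{\phi}{\varphi}

\title{\Large Common Knowledge and Temporal Imprecision:\\
A Proof from a Single Shifted Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
Halpern and Moses showed that in a system with {\em temporal imprecision},
a group of two or more processors can neither gain nor lose common knowledge
in the course of a run. Their theorem takes time to be real-valued, and allows
any interpretation in which knowledge is true and depends only on local
history. This paper gives a shorter proof of the theorem in that generality.
The original argument uses a continuum of shifted runs and an analysis of a
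greatest lower bound. The present one uses a single run, shifted by an amount
that divides the elapsed time, and consists of one explicit finite chain of
indistinguishable points. It is also shown that when histories have the
concrete form used by Halpern and Moses, a single positive shift of any size
is enough.

\section{Introduction}

Processors that must act together have to rely on what each of them observes
locally. How much they can accomplish therefore depends on what they know,
and on what they know about one another. The strongest such state is
{\em common knowledge\/} \cite{Lew,Au}, in which a fact is known to all, is
known to be known to all, and so on without end.

The central negative result of Halpern and Moses \cite[Theorem~8]{HM} is that
the slightest uncertainty about timing puts new common knowledge out of reach.
Roughly speaking, a system has {\em temporal imprecision\/} if it is always
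possible that one processor is running a little late relative to another,
without either being able to tell. In such a system, a fact is common
knowledge in a group of at least two processors at time~$t$ exactly if it was
common knowledge at time~0. Our purpose here is to prove this theorem as simply
as we can.

The proof in \cite[Appendix~B]{HM} draws on the shifting technique from clock
synchronization \cite{DHS,HMM}. It first reduces the theorem to a statement
about reachability in a graph of points. It then considers the greatest lower
bound of the times down to which all points of the run are reachable from
time~$t$. Using a shifted run for every sufficiently small shift, it shows in
turn that this bound is less than~$t$, that the point at the bound is itself
reachable, and that the bound is~0. This is the only earlier proof we know of
for real-valued time.

Shorter arguments are known when time is discrete. Fagin, Halpern, Moses, and
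Vardi \cite[Section~5]{FHMV} redefine temporal imprecision for integer time,
so that it directly supplies a point linking time~$m$ to time~$m+1$. Closest to
our proof is an example of Gonczarowski and Moses \cite[Section~2.2]{GM}, also
in integer time. They compare two runs that differ by a shift of one unit, at
the instant when a fact first becomes common knowledge and at the instant
before. Neither argument applies as it stands to real-valued time, where there
is no preceding instant and there need be no first one. Related results hold
for asynchronous systems \cite{ChM,Hel} and for coordination games \cite{Mor}.

Our observation is that we may choose the unit of time ourselves. Temporal
imprecision offers every small shift, so it offers one of the form $t/n$. The
one run that realizes this shift then carries us from time~0 to time~$t$ in
exactly $n$ steps, and the whole analysis of the greatest lower bound
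disappears. The individual step, and the fact that each member of a group can
tell locally what is common knowledge, are both due to Halpern and Moses; we
prove them again below. What we add is the choice of the shift and the
repeated use of the same run.

The paper proceeds as follows. Section~2 presents the idea by way of a
puzzle. Sections~3 and~4 define systems and knowledge. Section~5 contains the
proof, which relies on no outside results. In Section~6 we show that, for the
concrete histories of \cite{HM}, the shift need be neither small nor a divisor
of~$t$. Section~7 concludes. Appendix~A treats the companion theorems of
\cite{HM} on unreliable communication.

\section{The two lamps puzzle}

The argument can be seen in a setting that makes no mention of knowledge:

\begin{quote}
Alice and Bob each have a lamp. Whether a lamp is lit depends only on what its
owner has observed so far. They have agreed on rules guaranteeing that, in
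every possible scenario and at every moment, the two lamps are both lit or
both dark. Today the lamps are dark at midnight. There is, however, a second
possible scenario, in which Bob observes just what he does today, while Alice
observes just what she does today but one second later. Can the lamps be lit
at noon today?
\end{quote}

They cannot. Suppose that the lamps are dark today at some moment. One second
later in the second scenario, Alice has made the same observations, so her lamp
is dark, and hence so is Bob's. But Bob's observations are the same in the two
scenarios, so his lamp is dark at that later moment today as well, and hence so
is Alice's. Darkness thus advances by one second at a time, and noon is a whole
number of seconds after midnight.

We needed only one alternative scenario, and we never asked when the lamps
first come on. As we shall see, common knowledge of a fact behaves exactly like
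this pair of lamps.

\section{Systems with temporal imprecision}

We use the model of \cite{HM}. A {\em system\/} is a set~$R$ of {\em runs\/}
over a finite collection of processors $p_1,p_2,\ldots$\,. A {\em point\/} is a
pair $(r,t)$, where $r\in R$ and $t\ge0$ is a real number. At each point~$x$,
processor~$p_i$ has a {\em local history\/} $h_i(x)$. We write
$$x\sim_i y \quad\mbox{if}\quad h_i(x)=h_i(y).$$
Until Section~6 it does not matter what a history consists of.

Following \cite[Appendix~B]{HM}, we say that $R$ has {\em temporal
imprecision\/} if for every run $r\in R$, every time~$u$, and all distinct
processors $p_i$ and~$p_j$, there is a $\delta>0$ with the following property.
For each $\eps\in[0,\delta)$ there is a run $r'\in R$ such that
\begin{equation}\label{shift}
(r,s)\sim_i(r',s+\eps)\qquad\mbox{and}\qquad(r,s)\sim_j(r',s)
\end{equation}
for all times $s<u$. Thus $r'$ is the second scenario of the puzzle, with
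$p_i$ in the role of Alice and $p_j$ in the role of Bob.

Halpern and Moses argue separately that uncertain start times and message
delays give rise to temporal imprecision \cite[Proposition~15]{HM}. That
explains the practical interest of the hypothesis, but it is not part of the
theorem and we make no use of it.

\section{Knowledge interpretations}

The language contains ground facts and is closed under the Boolean connectives
and the operators $K_i$ (``$p_i$ knows'') and $C_G$ (``it is common knowledge
in the group~$G$''). We write $(\I,x)\sat\phi$ if $\phi$ holds at the point~$x$
under the interpretation~$\I$. The Boolean connectives have their usual
meaning. Every {\em knowledge interpretation for~$R$}, in the general sense of
\cite[Section~6]{HM}, has the following three properties by definition, and we
assume nothing else:
\begin{itemize}
\item[K1.] If $x\sim_i y$, then $(\I,x)\sat K_i\psi$ iff $(\I,y)\sat K_i\psi$.
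\item[K2.] If $(\I,x)\sat K_i\psi$, then $(\I,x)\sat\psi$.
\item[K3.] $(\I,x)\sat C_G\phi$ iff $(\I,x)\sat K_i(\phi\wedge C_G\phi)$ for all
$p_i\in G$.
\end{itemize}

The most familiar examples are the {\em view-based\/} interpretations. Here each
processor has a view, which is a function of its history, and $K_i\psi$ holds
at~$x$ if $\psi$ holds at every point where $p_i$ has the same view as at~$x$.
Writing $E_G\psi$ for $\bigwedge_{p_i\in G}K_i\psi$, one takes $C_G\phi$ to hold
if $E_G^k\phi$ holds for all $k\ge1$. Properties K1 and K2 are then immediate,
and K3 holds because $K_i$ commutes with arbitrary conjunctions.

The following observation \cite[Lemma~3]{HM} says that the truth of $C_G\phi$
can serve as the lamp of every member of~$G$.

\begin{lemma}\label{local}
Let $\I$ be a knowledge interpretation for $R$. If $p_i\in G$ and $x\sim_i y$,
then $(\I,x)\sat C_G\phi$ iff $(\I,y)\sat C_G\phi$.
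\end{lemma}

\begin{proof}
If $C_G\phi$ holds at~$x$, then $K_i(\phi\wedge C_G\phi)$ holds at~$x$ by K3,
and so at~$y$ by K1. Hence $C_G\phi$ holds at~$y$ by K2. The converse is
symmetric.
\end{proof}

\section{Common knowledge does not change}

We can now prove Theorem~8 of \cite{HM}.

\begin{theorem}\label{main}
Suppose that $R$ has temporal imprecision, $\I$ is a knowledge interpretation
for~$R$, and $|G|\ge2$. Then for every point $(r,t)$ and every formula~$\phi$,
$$(\I,r,t)\sat C_G\phi\quad\mbox{iff}\quad(\I,r,0)\sat C_G\phi.$$
\end{theorem}

\begin{proof}
Fix distinct $p_i,p_j\in G$, and let $\delta$ be given by temporal imprecision
for $r$, $u=t+1$, $p_i$, and~$p_j$. Choose an integer $n>t/\delta$ and put
$\eps=t/n$. Since $0\le\eps<\delta$, some run~$r'$ satisfies (\ref{shift}) for
all $s\le t$. Using the two halves of (\ref{shift}) alternately, we get
\begin{equation}\label{chain}
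\begin{split}
(r,0)&\sim_i(r',\eps)\sim_j(r,\eps)\sim_i(r',2\eps)\sim_j(r,2\eps)\\
&\sim_i\cdots\sim_i(r',n\eps)\sim_j(r,n\eps)=(r,t).
\end{split}
\end{equation}
By Lemma~\ref{local}, $C_G\phi$ has the same truth value at all of these points.
\end{proof}

Note that the hypothesis is invoked once, and that the completeness of the
reals is not used. In particular, the same proof works if time ranges over the
rationals.

Because the chain is explicit, it also bounds the number of levels of knowledge
that can be attained by time~$t$. This is the phenomenon that Halpern and Moses
illustrate with their R2--D2 example \cite[Section~8]{HM}, in which each further
level of knowledge takes a fixed amount of time.

\begin{corollary}\label{levels}
In the setting of Theorem~\ref{main}, suppose that $\I$ is view-based, and let
$\delta$ be as in the proof. If $\phi$ is false at $(r,0)$, then $E_G^{2n}\phi$
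is false at $(r,t)$ for every integer $n>t/\delta$.
\end{corollary}

\begin{proof}
Under a view-based interpretation, if $E_G\psi$ holds at~$x$ and $x\sim_k y$ for
some $p_k\in G$, then $\psi$ holds at~$y$. The chain (\ref{chain}) has $2n$
links. Following it backwards, we see that if $E_G^{2n}\phi$ holds at $(r,t)$,
then $\phi$ holds at $(r,0)$.
\end{proof}

\section{Temporal imprecision revisited}

In the proof above, small shifts served only to provide one that divides~$t$.
It is natural to ask whether they are needed at all. To answer this, we must
say what a history contains.

In \cite[Section~5]{HM}, each processor wakes up at some time $\ge0$ that depends
on the run. Until then its history is empty. From then on, its history at
time~$t$ consists of its initial state and the finite sequence of messages it has
sent and received strictly before~$t$. If it has a clock, the messages carry
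clock readings, and the history also contains the set of values the clock has
shown from waking through time~$t$. Let us call such histories {\em standard}.

\begin{theorem}\label{oneshift}
Let $R$ be a system with standard histories, let $\I$ be a knowledge
interpretation for~$R$, let $p_i,p_j\in G$, and let $(r,t)$ be a point. Suppose
that for some $\eps>0$ and some $r'\in R$, condition {\rm(\ref{shift})} holds
for all $s\le t$. Then for every formula~$\phi$, we have
$(\I,r,t)\sat C_G\phi$ iff $(\I,r,0)\sat C_G\phi$.
\end{theorem}

\begin{proof}
Write $t=s+n\eps$, where $n\ge0$ is an integer and $0\le s<\eps$. Just as in
(\ref{chain}), we have
$$(r',s)\sim_j(r,s)\sim_i(r',s+\eps)\sim_j(r,s+\eps)\sim_i\cdots\sim_j(r,t).$$
By Lemma~\ref{local}, it suffices to link $(r',s)$ to $(r,0)$.

If $p_i$ is asleep at $(r',s)$, then it is also asleep at $(r',0)$, and so
$$(r',s)\sim_i(r',0)\sim_j(r,0).$$
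Suppose instead that $p_i$ is awake at $(r',s)$. Its later history
$h_i(r',\eps)$ equals $h_i(r,0)$, and therefore contains no messages and at
most one clock value. So nothing is added to $p_i$'s history in~$r'$ between
times $s$ and~$\eps$, and
\[(r',s)\sim_i(r',\eps)\sim_i(r,0).\qedhere\]
\end{proof}

This theorem applies to systems that lack temporal imprecision. For example,
take two processors that send no messages, that may wake up at any two
nonnegative integer times, and whose clocks show the time elapsed since waking.
Once $p_i$ is awake, (\ref{shift}) can hold only for integer~$\eps$, so there is
no temporal imprecision. But waking $p_i$ one unit later gives (\ref{shift})
with $\eps=1$ for all~$s$.

Some assumption on histories is needed in Theorem~\ref{oneshift}. Suppose that
every processor's ``history'' at time~$t$ were just the fractional part of~$t$.
Then (\ref{shift}) would hold with $r'=r$ and $\eps=1$. Yet, taking views to be
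histories, the fact that the time is an integer would be common knowledge at
time~0 and not at time~$1/2$.

\section{Conclusions}

We have seen that the Halpern--Moses theorem on temporal imprecision follows
from a single chain that passes back and forth between two runs. Once the shift
is chosen to divide the elapsed time, real-valued time is no harder to handle
than discrete time. For standard histories even this choice is unnecessary: one
undetectable lag of one group member relative to another, of any positive size,
keeps the group's common knowledge fixed for as long as the lag stays
undetected.

\section*{Appendix A}

Halpern and Moses also show that messages cannot affect common knowledge when
communication is not guaranteed or delivery times are unbounded
\cite[Theorems~5 and~7]{HM}. For completeness, we derive both results from
Lemma~\ref{local}. The argument in this appendix is theirs, recast as a choice
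of a minimal run, and we claim no new idea for it.

Histories are standard here. Call two runs {\em alike\/} if each processor has
the same initial state, wake-up time, and clock readings in both. As in
\cite{HM}, the processors follow a deterministic protocol. Hence, if two runs
are alike and no message is received in either before time~$t$, then each
processor has the same history in both at time~$t$. Systems of both kinds
satisfy the following condition by definition:
\begin{itemize}
\item[NG2.] If $p_i$ receives no message in the run~$q$ during $(u,t)$, then there
is a run $q'\in R$ such that $q$ and $q'$ are alike, all histories agree in $q$
and~$q'$ through time~$u$, the history of $p_i$ agrees through time~$t$, and no
processor other than $p_i$ receives a message in~$q'$ during $[u,t)$.
\end{itemize}

\begin{theorem}
Let $R$ be a system as above that satisfies NG2, let $\I$ be a knowledge
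interpretation for~$R$, and let $|G|\ge2$. If $r,r^-\in R$ are alike and no
message is received in~$r^-$ before time~$t$, then for every formula~$\phi$, we
have $(\I,r,t)\sat C_G\phi$ iff $(\I,r^-,t)\sat C_G\phi$.
\end{theorem}

\begin{proof}
Consider the runs $q$ such that $q$ and $r$ are alike and $C_G\phi$ has the same
truth value at $(q,t)$ as at $(r,t)$. Among them, choose one with the fewest
messages received before~$t$.

Suppose that this number is positive. Let $u<t$ be the last time at which one of
these messages is received, say by~$p_j$, and apply NG2 with some $p_i\in G$
other than~$p_j$. The resulting run $q'$ is also among those considered, by
Lemma~\ref{local}. Before time~$t$, no processor receives more messages in $q'$
than in~$q$, and $p_j$ receives fewer. This contradicts the choice of~$q$.

So no message is received in $q$ before~$t$. It follows that
$(q,t)\sim_i(r^-,t)$ for every~$p_i$, and Lemma~\ref{local} completes the proof.
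\end{proof}

\end{document}
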